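# A DIRECT ANALYSIS OF THE RESCALED SMOOTHED BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang (1995) stated that rescaling the smoothed bootstrap lowers the relative mean squared error of the estimated variance of a sample quantile from order $n^{-4/5}$ to $O(n^{-8/9})$. The proof imports mean and variance expansions from Hall, DiCiccio and Romano (1989). We give a self-contained proof in which the triangle inequality for standard deviations replaces those expansions. The theorem is false as printed. We add that the data and kernel have finite fourth moments, that the density has a bounded fourth derivative near the quantile, and that the competing bandwidths tend to zero. Examples show that none of these additions can be omitted. Wang's two companion theorems also need correction. We prove the one on linear functionals with a corrected constant, under growth and moment conditions, and the one on density estimation under a tail condition.

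*Key words and phrases:* Kernel density estimation, mean squared error, quantile variance, rescaling, smoothed bootstrap.

## 1. Introduction

The smoothed bootstrap of Efron (1979) resamples from a kernel estimate in place of the empirical distribution. Silverman and Young (1987) considered shrinking that estimate so as to restore the sample variance, and Jones (1991) studied the same correction in density estimation. Wang (1995) made the amount of shrinking a free parameter and stated three theorems on how to choose it.

Let $X_1,\dots,X_n$ be independent copies of $X$, which has distribution function $F$ and density $f$. Write $F_n$ for their empirical distribution function. Let $K$ be a symmetric density with unit variance and $\int K^2<\infty$. Take $Z$ with density $K$ and $J$ uniform on $\{1,\dots,n\}$, independent of each other and of the data. Given the data, the kernel estimate $\hat F_h$ is the law of $X_J+hZ$, and Wang's rescaled estimate $\hat F_{h,b}$ is the law of

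$$
\bar X+\lambda(X_J+hZ-\bar X),\qquad \lambda=(1+|b|h^2)^{-\operatorname{sgn}(b)/2}=1-\tfrac12bh^2+O(h^4). \tag{1.1}
$$

Their densities are $\hat f_h$ and $\hat f_{h,b}$.

We regard Wang's Theorem 3.1, on the variance of a sample quantile, as the main result, since it alone improves the order of the error. In this problem Ghosh *et al.* (1984) showed that consistency of the ordinary bootstrap requires a tail condition. Hall and Martin (1988) found its relative error to be of order $n^{-1/4}$, and Hall *et al.* (1989) showed that smoothing reduces it. Lee and Young (1994) and Cheung and Lee (2005) treat other modifications. Wang's argument combines a scaling identity with two expansions taken from the proof of Theorem 3.1 of Hall *et al.* (1989). We know of no later proof.

Our argument needs neither expansion. A bootstrap quantile $Y$ solves $\hat F_h(Y)=U$, where $U$ is a beta variable, and for every constant $\gamma$,

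$$
|\gamma\operatorname{sd}(Y)-\operatorname{sd}(U)|\le \operatorname{sd}(U-\gamma Y). \tag{1.2}
$$

It is therefore enough to bound the distance of $\hat F_h$ from a straight line near the quantile. A single bound serves for all bandwidths, with no smoothness required of $K$. It gives the rate of the rescaled estimator and also the lower bound for the unrescaled one.

The beta representation is classical (see Chu and Hotelling (1955)), and local linearization follows Bahadur (1966). The scaling identity is Wang's. The lower bound uses the inequality of Hammersley (1950) and Chapman and Robbins (1951).

None of Wang's three theorems holds exactly as printed. Sections 2, 3 and 4 prove corrected versions under the original numbers and give counterexamples to the printed ones. The main proof is in Section 3, which is independent of the other two.

Throughout, $E^*$ is expectation given the data, $\|\cdot\|_q$ is the $L^q$ norm of a random variable, and $C$ is a positive constant that may change from line to line.

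## 2. Estimation of linear functionals

Let $\alpha(F)=Ea(X)$, $\mu=EX$ and $a_0=a-\alpha(F)$. Put

$$
C_3=E\{(X-\mu)a_0(X)a'(X)\},\qquad C_4=E\{a_0(X)a''(X)\},
$$

$$
\tilde C_3=C_3-\operatorname{cov}\{X,a(X)\}\,Ea'(X).
$$

**THEOREM 2.1.** *Suppose that for some $m\ge0$ the derivative $a^{(4)}$ is continuous and $O(1+|x|^m)$, $E|X|^{2m+8}<\infty$ and $E|Z|^{m+4}<\infty$. Then for fixed $b$, as $h\to0$ and uniformly in $n$,*

$$
\operatorname{MSE}\{\alpha(\hat F_{h,b})\}=\frac{\operatorname{var}a(X)}n+\frac{h^2}n\Big\{C_4-\frac{n-1}{n}\,b\,\tilde C_3\Big\}+O(h^4). \tag{2.1}
$$

*Hence, if $n\ge2$ and $\tilde C_3\ne0$, any $b$ that makes the expression in braces negative improves on $\alpha(F_n)$ for all sufficiently small $h>0$.*

PROOF. Let $\theta(h)=\alpha(\hat F_{h,b})$, the $E^*$-mean of $a$ evaluated at (1.1). This is an even function of $h$, because $Z$ is symmetric. For $|h|\le1$, the first four $h$-derivatives of the integrand are bounded by $C(1+|X_J|+|\bar X|+|Z|)^{m+4}$, whose $E^*$-mean is bounded in $L^2$. Thus

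$$
\theta(h)=\theta(0)+\tfrac12h^2\theta''(0)+O(h^4)\quad\text{in }L^2,
$$

where $\theta(0)=n^{-1}\sum a(X_i)$ and

$$
\theta''(0)=\frac1n\sum_i a''(X_i)-\frac b{n^2}\sum_{i<j}(X_i-X_j)\{a'(X_i)-a'(X_j)\}.
$$

By exchangeability, the coefficient of $h^2$ in the mean squared error is $E\{a_0(X_1)\theta''(0)\}$. Only terms containing $X_1$ contribute, and they give $C_4/n-b(n-1)\tilde C_3/n^2$. □

Wang's formula has $C_3$ in place of $(1-1/n)\tilde C_3$. It fails for $a(x)=x$: the estimator is then $\bar X$ whatever $h$ and $b$ may be, although $C_3=\operatorname{var}X>0$ and $C_4=0$. The missing term is lost when $\bar X$ is replaced by $\mu$.

## 3. Estimation of the variance of a sample quantile

Fix $0<p<1$, and let $\xi=F^{-1}(p)$ and $s=\lceil np\rceil$. Let $U$ be the $s$-th smallest of $n$ independent uniform variables on $(0,1)$, independent of the data. The sample quantile from a distribution $G$ has variance $\alpha(G)=\operatorname{var}G^{-1}(U)$, and the target is $V_{n,p}=n\alpha(F)$.

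Write $f_h$, $F_h$ and $\xi_h$ for the density, distribution function and $p$-th quantile of $X+hZ$. Define

$$
b_0=-(\log f)''(\xi),\qquad D_1=p(1-p)\,b_0/f(\xi)^2,\qquad B=f_h(\xi_h)-\lambda f(\xi).
$$

This $D_1$ equals Wang's constant of the same name.

**THEOREM 3.1.** *Suppose that $f''$ is bounded and uniformly continuous, $f(\xi)>0$ and $EX^4<\infty$.*

(i) *For every bounded sequence $b$ and every positive sequence $h\to0$,*

$$
\operatorname{MSE}\{n\alpha(\hat F_{h,b})\}\asymp\frac1{nh+n^{1/2}}+B^2,\qquad B=\tfrac12f(\xi)(b-b_0)h^2+o(h^2). \tag{3.1}
$$

(ii) *Suppose also that $f^{(4)}$ exists and is bounded near $\xi$, and that $EZ^4<\infty$. Take $b=D_1/V_{n,p}$ and $h=cn^{-1/9}$ with $c>0$ fixed. Then*

$$
\operatorname{MSE}\{n\alpha(\hat F_{h,b})\}=O(n^{-8/9}). \tag{3.2}
$$

*If $D_1\neq0$, then for every positive sequence $h_1\to0$,*

$$
\operatorname{MSE}\{\alpha(\hat F_{h,b})\}\big/\operatorname{MSE}\{\alpha(\hat F_{h_1})\}\to0. \tag{3.3}
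$$

Part (ii) contains the two conclusions of Wang's theorem. For the proof, put

$$
S^2=n\alpha(\hat F_h),\qquad w=h+n^{-1/2},\qquad \varepsilon=(nw)^{-1/2},\qquad W=1/\min(U,1-U).
$$

By (1.1), $n\alpha(\hat F_{h,b})=\lambda^2S^2$. Since $U$ is beta$(s,n+1-s)$, we have $\sigma_n^2:=n\operatorname{var}U=p(1-p)+O(1/n)$. Also $EU^{-q}=\prod_{j=1}^q(n+1-j)/(s-j)$, and similarly for $1-U$, so each moment of $W$ is bounded for large $n$.

The first lemma is a maximal inequality of a standard kind.

**LEMMA 3.1.** *Let $k_1,\dots,k_n$ be independent and identically distributed, continuous, nondecreasing random functions from $[0,t]$ to $[0,1]$, with $k_i(0)=0$. Then*

$$
\Big\|\sup_{v\le t}\Big|\sum_i\{k_i(v)-Ek_i(v)\}\Big|\Big\|_8\le C\{1+nEk_1(t)^2\}^{1/2}.
$$

PROOF. By symmetrization, the left side is at most $2\|\sup_v|\sum e_ik_i(v)|\|_8$, where the $e_i$ are independent random signs. Given the $k_i$, write $k_i(v)=k_i(t)P(\tau_i\le v)$ with independent variables $\tau_i$. By Jensen's inequality, replacing each probability by the indicator of its event can only increase the norm.

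The supremum is then at most the largest absolute partial sum of the $e_ik_i(t)$, taken in the order of the $\tau_i$. By the inequalities of Doob and Khintchine, its conditional eighth moment is at most $C\{\sum k_i(t)^2\}^4$. Expanding this fourth power and using $k_i\le1$ bounds its mean by $C\{1+nEk_1(t)^2\}^4$. □

The second lemma is the main estimate. We state it for a general sampling density, so that it can also be applied to a perturbation of $f$.

**LEMMA 3.2.** *Let the sample have density $g$ and distribution function $G$, with smoothed versions $g_h$ and $G_h$, and let $G_h(x_0)=p$. Suppose that $h$, $|x_0|$, $\sup g$ and $\int x^4g$ are at most $A$. Suppose also that $g_h\ge1/A$ on $[x_0-1/A,\,x_0+1/A]$ and that $g$ has Lipschitz constant at most $Aw^{-1/2}$. Then, for large $n$,*

$$
\|g_h(x_0)S-\sigma_n\|_4\le C\varepsilon,
$$

*where $C$ depends only on $A$, $p$ and $K$.*

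PROOF. Let $\gamma=g_h(x_0)$, $Y=\hat F_h^{-1}(U)$ and

$$
R(x)=\hat F_h(x)-\hat F_h(x_0)-\gamma(x-x_0).
$$

Given the data, $U-\gamma Y$ and $R(Y)$ differ by a constant. Applying (1.2) conditionally, and then Jensen's inequality, gives

$$
\|\gamma S-\sigma_n\|_4\le n^{1/2}\|R(Y)\|_4. \tag{3.4}
$$

It remains to show that $\|R(Y)\|_4\le C\varepsilon n^{-1/2}$.

*The size of $R$.* For an integer $j\ge1$, let $t=jn^{-1/2}$ and $R_j=\sup_{|x-x_0|\le t}|R(x)|$. Apply Lemma 3.1 to

$$
k_i(v)=P(x_0<X_i+hZ\le x_0+v\mid X_i)
$$

and to its analogue on the left of $x_0$. As a function of $X_1$, $k_1(t)$ is the convolution of $h^{-1}K(\cdot/h)$ with the indicator of an interval of length $t$. Young's inequality therefore gives

$$
nEk_1(t)^2\le Cn\min(t,\,t^2/h)\le Cj^2/w .
$$

The Lipschitz condition gives $|ER(x)|\le Aw^{-1/2}t^2$ for $|x-x_0|\le t$. Hence

$$
\|R_j\|_8\le Cj^2n^{-1}w^{-1/2}=Cj^2\varepsilon n^{-1/2}.
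$$

*The position of $Y$.* Let $\rho=|U-p|+\sup|F_n-G|$. The Dvoretzky–Kiefer–Wolfowitz inequality states that $P(\sup|F_n-G|>u)\le2e^{-2nu^2}$ (Massart (1990)). Applied to the data and to the uniform sample defining $U$, it gives

$$
P(\rho\ge u)\le Ce^{-nu^2/C}.
$$

Smoothing does not increase the uniform distance, so $|G_h(Y)-p|\le\rho$. On $\Omega=\{\rho<A^{-2}\}$ this forces $|Y-x_0|\le A\rho$. Splitting $\Omega$ according to the integer part of $An^{1/2}\rho$, and using the Cauchy–Schwarz inequality, we obtain

$$
\|R(Y)1_\Omega\|_4\le\sum_{j\ge1}\|R_j\|_8\,P(An^{1/2}\rho\ge j-1)^{1/8}\le C\varepsilon n^{-1/2}.
$$

*The exceptional event.* Markov's inequality for $\hat F_h$ gives

$$
|Y|\le W\int|x|\,d\hat F_h\le W\Big(n^{-1}\sum|X_i|+h\Big). \tag{3.5}
$$

Replacing $X_1$ by an independent copy changes $\rho$ by at most $1/n$, so $P(\Omega^c\mid X_1)\le Ce^{-n/C}$. We also have $|R(Y)|\le C(1+|Y|)$. Convexity, exchangeability and the Cauchy–Schwarz inequality given $X_1$ now yield

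$$
E\{R(Y)^4;\Omega^c\}\le CE\{(1+X_1^4)W^4;\Omega^c\}\le Ce^{-n/C}.
$$

This is negligible, because $\varepsilon n^{-1/2}\ge1/(Cn)$. □

PROOF OF THEOREM 3.1. A density with bounded second derivative is bounded and Lipschitz. Thus Lemma 3.2 applies with $g=f$ and $x_0=\xi_h$.

*Upper bound.* Take $Y=F^{-1}(U)$. Taylor's formula for $U$ near $p$, and $|Y|\le WE|X|$ elsewhere, give

$$
|U-p-f(\xi)(Y-\xi)|\le CW(U-p)^2 .
$$

The right side has $L^2$ norm $O(1/n)$, so by (1.2),

$$
f(\xi)V_{n,p}^{1/2}=\sigma_n+O(n^{-1/2}). \tag{3.6}
$$

Combining this with Lemma 3.2, we have

$$
\lambda S-V_{n,p}^{1/2}=-\frac{\sigma_nB}{f(\xi)f_h(\xi_h)}+O(\varepsilon)\quad\text{in }L^4. \tag{3.7}
$$

Multiplication by $\lambda S+V_{n,p}^{1/2}$, which is bounded in $L^4$, shows that the mean squared error is $O(\varepsilon^2+B^2)$.

*Bias.* By Taylor's formula and the symmetry of $K$, uniformly near $\xi$,

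$$
F_h=F+\tfrac12h^2f'+o(h^2),\qquad f_h=f+\tfrac12h^2f''+o(h^2).
$$

It follows that

$$
\xi_h=\xi-\frac{h^2f'(\xi)}{2f(\xi)}+o(h^2),\qquad f_h(\xi_h)=f(\xi)\big(1-\tfrac12b_0h^2\big)+o(h^2).
$$

This gives the formula for $B$. Under the conditions of (ii), the remainders after the cubic Taylor terms of $F(x+y)$ and $f(x+y)$ are at most $Cy^4$ for $x$ near $\xi$ and all $y$. Each $o(h^2)$ above then becomes $O(h^4)$. By (3.6), $D_1/V_{n,p}=b_0+O(n^{-1/2})$, so $B=O(h^4+h^2n^{-1/2})$. Taking $h=cn^{-1/9}$ proves (3.2).

*Lower bound.* Fix an even Lipschitz function $\phi$ that vanishes outside $[-1,1]$, with $\phi(0)=1$ and $\int\phi=0$. For a large constant $M$, put

$$
g(x)=f(x)+M\varepsilon\,\phi\{(x-\xi_h)/(Mw)\}.
$$

Since $G-F$ is odd about $\xi_h$, we have $G_h(\xi_h)=p$. Note also that $\varepsilon/w\le w^{-1/2}$. For large $n$, therefore, $g$ is a density satisfying the conditions of Lemma 3.2, with $x_0=\xi_h$ and with $A$ independent of $M$.

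If $M$ is at least twice the Lipschitz constant of $\phi$, then

$$
g_h(\xi_h)-f_h(\xi_h)=M\varepsilon\,E\phi\{hZ/(Mw)\}\ge M\varepsilon/2 .
$$

The lemma, applied to both densities, gives $E_fS-E_gS\ge(M/C-C)\varepsilon$. Fix $M$ so that this is at least $\varepsilon$. The likelihood ratio $L=\prod g(X_i)/f(X_i)$ satisfies

$$
E_fL^2=\Big\{1+\int(g-f)^2/f\Big\}^n\le(1+CM^3/n)^n=O(1).
$$

Hence $\varepsilon\le|\operatorname{cov}_f(L,S)|\le C\operatorname{sd}_f(S)$. Together with (3.7), this gives

$$
\|\lambda^2S^2-V_{n,p}\|_2\ge V_{n,p}^{1/2}\,\|\lambda S-V_{n,p}^{1/2}\|_2\ge C^{-1}\max(\varepsilon,\ |B|-C\varepsilon).
$$

The right side is at least a positive multiple of $\varepsilon+|B|$, which completes (i).

Finally, take $b=0$ and $D_1\ne0$ in (i). Then

$$
\operatorname{MSE}\{n\alpha(\hat F_{h_1})\}\asymp(nh_1+n^{1/2})^{-1}+h_1^4\ge\tfrac12n^{-4/5},
$$

and (3.3) follows from (3.2). □

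The same lower bound holds for every fixed $b\ne b_0$. Thus $b_0$ is the only constant that can improve on the order $n^{-4/5}$.

Wang's statement assumes only the stated conditions on $f''$ and $f(\xi)$, and $E|X|^\eta<\infty$ for some $\eta>0$. It also places no restriction on $h_1$. The following examples show that none of our four additions can be dropped.

(a) *The fourth moment of $X$.* For $i=1,2$, all $n$ bootstrap draws use $X_i$ with probability $n^{-n}$. Hence $\alpha(\hat F_h)\ge n^{-n}(X_1-X_2)^2/2$, and the mean squared error is infinite whenever $EX^4=\infty$.

The rate does survive in probability under Wang's moment condition. For $\eta\le1$, replace (3.5) by $|Y|^\eta\le W(n^{-1}\sum|X_i|^\eta+h^\eta)$. On the event $\{\sum|X_i|^\eta\le n^2\}$, whose probability tends to one, the contribution of $\Omega^c$ is still exponentially small. Relation (3.6) holds as before, with $W^{1/\eta}$ in place of $W$. So the other conditions of (ii) give $n\alpha(\hat F_{h,b})-V_{n,p}=O_p(n^{-4/9})$.

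(b) *The smoothness of $f$.* Let $f(x)\propto\exp(-x^2/2-|x|^{5/2})$ and $p=1/2$, and let $K$ be normal. The conditions of (i) hold, with $\xi_h=0$ and $b_0=1$. For the $b$ and $h$ of (ii), $B\sim-f(0)E|Z|^{5/2}h^{5/2}$. By (3.1) the mean squared error has exact order $n^{-5/9}$, so both (3.2) and (3.3) fail.

Without the extra smoothness, (3.1) still gives the order $o(n^{-4/5})$ when $b=b_0$ and $n^{1/5}h\to\infty$ slowly enough.

(c) *The fourth moment of $K$.* Let $f$ be standard normal and $p=1/2$. For the $b$ and $h$ of (ii),

$$
B/f(0)=E\big(e^{-h^2Z^2/2}-1+\tfrac12h^2Z^2\big)+O(h^4).
$$

If $EZ^4=\infty$, Fatou's lemma gives $B/h^4\to\infty$, and (3.2) fails.

(d) *The condition $h_1\to0$.* Let $p=1/2$, and let $f$ be a symmetric normal mixture with $f''(0)>0$. Then $f_h(0)$ exceeds $f(0)$ for small $h$ and tends to zero as $h\to\infty$. So some fixed $h_1$ has $f_{h_1}(0)=f(0)$. Lemma 3.2 and (3.6) give $\operatorname{MSE}\{n\alpha(\hat F_{h_1})\}=O(1/n)$, and (3.3) fails by (3.1).

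## 4. Estimation of the density

In this section $\|\cdot\|$ is the norm of $L^2(\mathbb R)$, $A_1=\|K\|^2$ and $\psi_n=(nh)^{-1}+h^4$.

**THEOREM 4.1.** *Suppose that $f'$ is locally absolutely continuous, that $f''$ and $(x-\mu)f'$ are square integrable, and that $t^{9/7}P(|X|>t)\to0$ as $t\to\infty$. Then for fixed $b$, as $n\to\infty$ and $h\to0$,*

$$
\operatorname{MISE}(\hat f_{h,b})=\frac{A_1}{nh}+\frac{h^4}4\big\{\|f''\|^2-3b\|f'\|^2+b^2\|(x-\mu)f'\|^2\big\}+o(\psi_n). \tag{4.1}
$$

*The expression in braces is least at $b_1=3\|f'\|^2/\{2\|(x-\mu)f'\|^2\}$, where its value is*

$$
A_2=\|f''\|^2-\frac{9\|f'\|^4}{4\|(x-\mu)f'\|^2}.
$$

*If $A_2\ne0$, the leading terms are then minimized by $h=\{A_1/(A_2n)\}^{1/5}$.*

PROOF. Take $\mu=0$. The Fourier transform of $f$ is bounded and $f''\in L^2$, so $f,f'\in L^2$. Let $T_ug(x)=u^{-1}g(x/u)$ and $\tilde f=T_\lambda\hat f_h$. The integrated variance of $\tilde f$ is $\lambda^{-1}\{A_1/(nh)-\|f_h\|^2/n\}$.

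For the bias of $\tilde f$, use the identities

$$
f_h-f=h^2E\Big\{Z^2\int_0^1(1-u)f''(\cdot+uhZ)\,du\Big\},\qquad T_\lambda f-f=\int_\lambda^1u^{-1}T_u\{(xf)'\}\,du .
$$

Translations and dilations act continuously on $L^2$, so in that space

$$
E\tilde f-f=T_\lambda(f_h-f)+(T_\lambda f-f)=\tfrac12h^2\{f''+b(xf)'\}+o(h^2).
$$

The functions $ff'$, $xf^2$ and $xf'^2$ have integrable derivatives. Their limits at $\pm\infty$ must be zero, since $f,f'\in L^2$. Integration by parts then identifies $\|f''+b(xf)'\|^2$ with the expression in braces. This proves (4.1) for $\tilde f$.

Now $\hat f_{h,b}=\tilde f(\cdot-\delta)$ with $\delta=(1-\lambda)\bar X$. Therefore

$$
\big|\,\|\hat f_{h,b}-f\|-\|\tilde f-f\|\,\big|\le\|f(\cdot+\delta)-f\|\le C\min(1,\,h^2|\bar X|).
$$

Truncating the observations at $N=n/h^2$ gives

$$
E\min(1,h^4\bar X^2)\le nP(|X|>N)+nN^{-2}E(X^2;|X|\le N)+h^4\{E(X;|X|\le N)\}^2 .
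$$

The last term is $o(h^4)$. The tail condition makes the first two $o(nN^{-9/7})$, and

$$
nN^{-9/7}=(nh)^{-2/7}(h^4)^{5/7}\le\psi_n .
$$

Thus (4.1) holds for $\hat f_{h,b}$. The two minimizations are elementary. □

Wang's only moment assumption here is a finite mean, but the exponent $9/7$ cannot be lowered. Let $f$ be Student's density with $1<\nu<9/7$ degrees of freedom, and take $b\ne0$ and $h=n^{-1/5}$. For independent symmetric summands, Lévy's inequality states that $P(|\sum X_i|>t)\ge\frac12P(\max|X_i|>t)$ (Ledoux and Talagrand (1991)). It gives $P(|\delta|>1)\ge n^{1-7\nu/5}/C$.

On the event $|\delta|>1$, the norm $\|f(\cdot+\delta)-f\|$ is bounded away from zero. Meanwhile $\tilde f$ still satisfies (4.1). The triangle inequality then gives $n^{4/5}\operatorname{MISE}(\hat f_{h,b})\to\infty$, contrary to the printed theorem.

## 5. Conclusions

Inequality (1.2) reduces the smoothed bootstrap variance of a quantile to a bound on the local departure of $\hat F_h$ from linearity. Under the conditions of Theorem 3.1(i), that bound determines the order of the mean squared error for every bandwidth tending to zero. The rate $n^{-8/9}$ and the improvement over the unrescaled estimator follow under the further conditions of part (ii). The method gives orders only. It does not recover the leading variance constant that appears in Wang's proof, and we have not considered data-driven choices of $b$ or $h$.
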